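\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{FedNAR Revisited: A Short Proof of Convergence\\ with Adaptive Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay is routinely applied to the local steps of federated learning (FL). The main theorem of the FedNAR paper (Li et al., NeurIPS 2023) states that federated averaging with adaptive learning rates, bounded steps and exponentially decreasing weight decay approaches an error floor at rate $\mathcal{O}(1/T)$. Its proof unrolls the local recursion, normalizes the resulting random weights, and estimates four error terms. We give a half-page proof that needs none of this: we expand one square at a single local step and telescope. The proof uses no auxiliary lemma and no smallness condition on the learning rates, and it removes the weight decay term from the floor. Like the original proof, it needs a lower bound on the mean learning rate, which the published statement omits. We show that the theorem is false without this bound, even for FedNAR's own co-clipping rule with a constant schedule. For that rule we also obtain a bound on the expected gradient norm that does not need it.
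\end{abstract}

\section{Introduction}

In FL, clients take several gradient steps on their own data before a server averages the results~\cite{mcmahan}. Li et al.~\cite{fednar} observed that this procedure is sensitive to the weight decay used in the local steps. They proposed FedNAR, which clips the gradient and the weight decay jointly. Their main result \cite[Theorem~2]{fednar} is a nonconvex convergence bound for a general class of methods, in which both the learning rate and the weight decay may depend on the current stochastic gradient and model.

Their proof rewrites each round as a global weight decay step plus a weighted combination of gradients. The weights are products of random decay factors, and much of the work goes into controlling them. This suggests a question:

\medskip
\textit{Can the theorem be proved by looking at only one local step?}
\medskip

It can. The server update is a constant multiple of the plain average of all local steps. Any inequality that holds for each step can therefore be averaged and inserted into the smoothness inequality, and no products arise.

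\paragraph{Our contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the theorem for the whole class of adaptive rules (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The complete argument is in Appendix~\ref{app:main}.
\item We make all constants explicit and compare them with the original ones. Weight decay enters only the $\mathcal{O}(1/T)$ term.
\item We show by examples how the published statement must be read. In particular, the lower bound on the learning rate that is introduced in its proof cannot be dropped (Section~\ref{sec:study} and Proposition~\ref{prop:cliff}).
\item For co-clipping, we bound the expected gradient norm without that hypothesis (Corollary~\ref{cor:clip}).
\end{itemize}

\subsection{Related work}

The closest work is \cite{fednar} itself, and we know of no other proof of its theorem. We reuse two of its observations, and rederive them in a line: bounded steps limit the client drift, and they make the iterates grow at most linearly. Our other tools are also familiar. Combining smoothness with the polarization identity is the usual way to analyze biased gradient methods~\cite{ajalloeian}. Keeping the negative square in that identity to cancel the second-order term appears, for example, in \cite{wang,page}. Absorbing summable errors into a descent inequality is classical~\cite{bertsekas}. What we add is the observation that these tools, applied to each local step before any averaging, already prove the whole theorem.

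Clipping is known to bias stochastic gradient methods~\cite{chen}. The bias was quantified in \cite{koloskova} for centralized training and in \cite{boli} for FL. Those analyses use the specific form of the clipping map, whereas the theorem considered here allows arbitrary adaptive rules. A gap between the gradient norm and its square as convergence measures was shown for normalized SGD in \cite{hubler}. Centralized nonconvex SGD with weight decay is studied in \cite{sun}.

\section{Preliminaries: the framework and the published bound}

There are $M$ clients with losses $F_i:\R^d\to\R$, and the objective is $F=\frac1M\sum_iF_i$.\footnote{In \cite{fednar}, $F$ is written as a sum but treated as an average. Our proof uses only that $F$ is $L$-smooth and satisfies Assumption~\ref{as:het}, so it also covers the sum, with $ML$ in place of $L$.} Fix a starting point $x^0$, a server learning rate $\lambda_g>0$, a number $\tau$ of local steps, and measurable functions $\lambda_t,\mu_t:\R^d\times\R^d\to[0,\infty)$. As in the analysis of \cite{fednar}, all clients take part in every round.

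In round $t\ge1$, client $i$ starts at $x_0^{t,i}=x^{t-1}$. For $k=0,\dots,\tau-1$ it draws a stochastic gradient $g_k^{t,i}$ at $x_k^{t,i}$, and sets $\lambda_k^{t,i}=\lambda_t(g_k^{t,i},x_k^{t,i})$ and $\mu_k^{t,i}=\mu_t(g_k^{t,i},x_k^{t,i})$. The local and global updates are
\[
x_{k+1}^{t,i}=x_k^{t,i}-\big(\lambda_k^{t,i}g_k^{t,i}+\mu_k^{t,i}x_k^{t,i}\big),
\qquad
x^t=x^{t-1}-\frac{\lambda_g}{M}\sum_{i=1}^M\big(x_0^{t,i}-x_\tau^{t,i}\big).
\]
We write $\gamma=\lambda_g\tau$, and $\bar\lambda_t=\frac1{M\tau}\sum_{i,k}\lambda_k^{t,i}$ for the mean learning rate of round $t$. The stated hypotheses of \cite{fednar} are the following.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Given the past, $g_k^{t,i}-\nabla F_i(x_k^{t,i})$ has mean zero and second moment at most $\sigma^2$.
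\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
$\frac1M\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$ for all $x$.
\end{assumption}

\begin{condition}\label{cond:step}
There are constants $A,l_*>0$ and an exponentially decaying sequence $\{u_t\}$ such that, for all $t,g,x$,
\[
\|\lambda_t(g,x)g+\mu_t(g,x)x\|\le A,\qquad \lambda_t(g,x)\le l_*,\qquad \mu_t(g,x)\le u_t .
\]
\end{condition}

With $C$ an upper bound for $u_t\|x^t\|$ and $u_t\|x^t\|^2$, the published conclusion is
\begin{equation}\label{eq:published}
\min_{1\le t\le T}\E\|\nabla F(x^t)\|^2\le\mathcal{O}\Big(\frac1T\Big)
+\mathcal{O}\Big(L\lambda_g^2\tau^2C^2+L\lambda_g^2\tau l_*^2\big(\tau\sigma^2+L^2\tau^2A^3+\sigma_g^2\big)\Big).
\end{equation}
We call the second term the \emph{floor}.

The proof in \cite[Appendix~B.2]{fednar} makes two further assumptions in its last lines. The first is $F\ge0$. The second is that, for some $\delta>0$ and all $t$,
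\begin{equation}\label{eq:delta}
\frac{\lambda_g}{2M}\sum_{i=1}^M\E[\beta^{t,i}\mid x^{t-1}]-3L\lambda_g^2\tau l_*^2>\delta,
\qquad\text{where }\ \beta^{t,i}=\sum_{k=0}^{\tau-1}\lambda_k^{t,i}\prod_{r=k}^{\tau-1}(1-\mu_r^{t,i}).
\end{equation}
That proof works with $\mu_r^{t,i}\in[0,1]$, so that $\beta^{t,i}\le\sum_k\lambda_k^{t,i}$. Hence \eqref{eq:delta} implies the following weaker condition, with $b=2\delta/\gamma$.

\begin{condition}\label{cond:lower}
There is $b>0$ such that $\E[\bar\lambda_t\mid x^{t-1}]\ge b$ almost surely in every round.
\end{condition}

\section{A study of the statement through examples}\label{sec:study}

Three examples determine how \eqref{eq:published} must be read. Each has $d=L=1$, exact gradients and no weight decay, so $\sigma=C=0$.

\paragraph{A lower bound on the learning rate is needed.}
Take $M=\tau=\lambda_g=1$, $F(x)=x^2/2$ and $\lambda_t=2^{-t}/\max\{1,|g|\}$. Condition~\ref{cond:step} holds with $A=l_*=1$, and $|F'(x^t)|\ge|x^0|-1$ for all $t$. So \eqref{eq:published} fails for large $|x^0|$. Letting the floor depend on the initial gradient would make the statement empty, because $\|\nabla F(x^1)\|\le\|\nabla F(x^0)\|+L\gamma A$ always holds.

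\paragraph{The hidden constant depends on the learning rates.}
This is the clipping bias of \cite{chen,koloskova}. Take $M=2$, $\tau=\lambda_g=1$, $F_1=(x-1)^2/2$, $F_2=(x+3)^2/2$, $\lambda_t=l/\max\{1,|g|\}$ and $x^0=0$. The two local steps cancel, so $F'(x^t)=1$ for all $t$. The expression displayed in the floor, however, tends to zero with $l$. Accordingly, the hidden factor in the proof of \cite{fednar} involves $1/\delta$ and $1/(L\lambda_gl_*)$.

\paragraph{The exponent of $A$ should be two.}
The proof of \cite[Lemma~2]{fednar} records $\tau\cdot\tau^2A^2$ as $\tau^2A^3$. To see that this matters, take $M=1$, $\tau=2$, $F(x)=x^2/2$, $\lambda_t=\min\{2,A/|g|\}$ and $x^0=A/2$. Each local step flips the sign of the model, so $b=l_*=2$ and $F'(x^t)^2=A^2/4$ for all $t$. This is not $\mathcal{O}(A^3)$ as $A\to0$. Thus $A^3$ can be kept only if the hidden constant depends on $A$.

\section{The theorem and its short proof}

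\subsection{Convergence analysis}

Define
\begin{gather*}
S=\sigma+L\tau A+\sigma_g,\qquad \kappa=\max\{L\gamma-1/l_*,\,0\},\qquad \Phi=l_*S^2+\kappa A^2,\\
R_t=\|x^0\|+(\gamma t+\tau)A,\qquad G_t=\|\nabla F(x^0)\|+L\gamma At,\qquad w_t=2u_tR_t(G_t+A/l_*).
\end{gather*}
Here $S$ will bound the gradient error, $R_t$ the model norm, $G_t$ the gradient norm, and $w_t$ the cost of weight decay in round $t$. Since $w_t=\mathcal{O}(t^2u_t)$, the total cost $W=\sum_{t\ge1}w_t$ is finite.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:het} and Condition~\ref{cond:step} hold, and that $F$ is bounded below. Put $K=\frac2\gamma(F(x^0)-\inf F)+W$. Then for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\big[\bar\lambda_t\|\nabla F(x^{t-1})\|^2\big]\le\frac KT+\Phi .
\]
If Condition~\ref{cond:lower} also holds, then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla F(x^{t-1})\|^2\le\frac K{bT}+\frac\Phi b .
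\end{equation}
\end{theorem}

\begin{corollary}[Theorem 2 of \cite{fednar}]\label{cor:main}
Under the hypotheses of \eqref{eq:main},
\[
\min_{1\le t\le T}\E\|\nabla F(x^t)\|^2\le\frac{K+\Phi}{bT}
+\Big(3+\frac{\lambda_g^2}4\Big)\frac{l_*}{b}\big(\sigma^2+L^2\tau^2A^2+\sigma_g^2\big).
\]
\end{corollary}

\paragraph{Discussions.}
Corollary~\ref{cor:main} gives \eqref{eq:published}, without the term in $C$ and with the exponent of $A$ corrected. The hidden factor in the floor is $(3+\lambda_g^2/4)/(bL\lambda_g^2\tau l_*)$. Multiplying this factor by $\max\{1,1/A\}$ gives the version with $A^3$.

Both results are proved in Appendix~\ref{app:main}. The idea is as follows. Let $v$ be the global gradient at the start of a round, and let $\xi=\lambda g+\mu y$ be any local step of that round. Then
\[
\lambda\|v\|^2=\lambda\|g-v\|^2+2\langle v,\lambda g\rangle-\lambda\|g\|^2 .
\]
The first term on the right has mean at most $l_*S^2$. In the other two we replace $\lambda g$ by $\xi$, at the summable cost $w_t$. What remains is controlled by the decrease of $F$, which telescopes.

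\subsection{Understanding the proof}

\paragraph{Comparison with the original argument.}
The proof in \cite{fednar} derives a product formula for a round (its Lemma~1) and bounds the error of a normalized, randomly weighted gradient (its Lemma~2). It then estimates four terms separately, using Bernoulli's inequality for the global decay coefficient. The identity above replaces all of these steps. It holds on every sample path, so the dependence of $\lambda$ and $\mu$ on the gradient needs no attention. We never use that the noise has mean zero, that $\mu_t\le1$, or that the learning rates are small. Exponential decay is used only through $\sum_tt^2u_t<\infty$.

\paragraph{Comparison with the original constants.}
The simplification does not rely on hidden constants. With the exponent of $A$ corrected, the last line of the proof in \cite{fednar} bounds $\min_{t\le T}\E\|\nabla F(x^{t-1})\|^2$ by $F(x^0)/(\delta T)+H/\delta$, for an explicit $H$ satisfying
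\[
H\ge\frac{\gamma l_*}2\big(4\tau\sigma^2+4L^2\tau^3A^2+\sigma_g^2\big)+\frac\gamma2C+L\gamma^2C^2 .
\]
Take $b=2\delta/\gamma$ in \eqref{eq:main}. By Cauchy--Schwarz, $S^2\le\frac32(4\sigma^2+4L^2\tau^2A^2+\sigma_g^2)$, and so $l_*S^2/b\le\frac32H/\delta$.

The remaining term $\kappa A^2$ vanishes in the range where the original argument applies. Indeed, its estimate of the term $T_3$ uses $(\beta^{t,i})^2\le\tau l_*^2$, whereas the valid bound is $\tau^2l_*^2$. After this repair, the subtracted term in \eqref{eq:delta} is $3L\gamma^2l_*^2$. Then \eqref{eq:delta} forces $L\gamma l_*<1/6$, and hence $\kappa=0$. So our floor is at most $3/2$ times the original one, even with its terms in $C$ deleted. In place of those terms we pay $\gamma W/(2\delta T)$, which tends to zero.

\paragraph{Objectives that are not bounded below.}
If only the form of \eqref{eq:published} is wanted, the proof becomes shorter still and needs no lower bound on $F$. In the notation above, $\lambda v=\xi-\mu y-\lambda(g-v)$. Take norms and expectations given $x^{t-1}$, and use Condition~\ref{cond:lower} with the opening estimates \eqref{eq:sizes} and \eqref{eq:error} of the proof. This gives
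\[
b\,\|\nabla F(x^{t-1})\|\le A+u_tR_t+l_*S\qquad\text{almost surely, for every }t .
\]
Since $A\le S/(L\tau)$ and $u_tR_t$ decays exponentially, squaring yields a bound of the same form as Corollary~\ref{cor:main}. Its floor is much worse for small learning rates, which is why we prefer Theorem~\ref{thm:main}.

\paragraph{Co-clipping.}
For a threshold $c>0$ and a schedule $0<l_t\le l_*$, FedNAR uses
\begin{equation}\label{eq:coclip}
\big(\lambda_t(g,x),\,\mu_t(g,x)\big)=\frac{c}{\max\{c,\|g+u_tx/l_t\|\}}\,(l_t,\,u_t).
\end{equation}
Each step has norm at most $l_tc$, so Condition~\ref{cond:step} holds with $A=l_*c$. For this rule, \cite[Lemma~3]{fednar} gives a lower bound on $\E\beta^{t,i}$ of order $1/t$, which does not provide a $\delta$ independent of $T$. The next result shows that this gap cannot be closed.

\begin{proposition}\label{prop:cliff}
Fix $l>0$, and use \eqref{eq:coclip} with $l_t=l$, $u_t=0$ and $c=\tau=\lambda_g=1$. For every $B>0$ there is an instance with $M=3$, $d=L=\sigma=1$, $\sigma_g^2=8$ and $F\ge0$ in which $\E\|\nabla F(x^t)\|^2\ge B$ for all $t\ge0$.
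\end{proposition}

The first part of Theorem~\ref{thm:main} does not use Condition~\ref{cond:lower}. It therefore still gives a guarantee for co-clipping, with the square outside the expectation.

\begin{corollary}\label{cor:clip}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:het} hold and $F$ is bounded below. Use \eqref{eq:coclip} with $0<\varepsilon\le l_t\le l_*$ and exponentially decaying $u_t$, and set $A=l_*c$. Then
\[
\Big(\frac1T\sum_{t=1}^T\E\|\nabla F(x^{t-1})\|\Big)^2\le\mathcal{O}\Big(\frac1T\Big)+\frac{2\Phi(c+S)}{\varepsilon c}+\frac{\Phi^2}{\varepsilon^2c^2}.
\]
\end{corollary}

These two results are proved in Appendix~\ref{app:clip}. They play no part in the proof of the main theorem.

\section{Limitation}

We prove the theorem of \cite{fednar} under a weakening of the hypotheses used in its proof. Under its printed hypotheses alone the theorem is false, and Condition~\ref{cond:lower} is a real restriction on the trajectory. As in \cite{fednar}, the floor need not vanish as the learning rate tends to zero. For pure clipping with a large threshold, the specialized analyses of \cite{koloskova,boli} give finer information about the bias than Corollary~\ref{cor:clip} does.

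\section{Conclusion}

The convergence theorem for FedNAR follows from one identity at a single local step, averaged over the round and telescoped. This also shows that exponentially decreasing weight decay has a finite total cost, so that it contributes nothing to the error floor.

\appendix

\section{Complete proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $t$ and put $v=\nabla F(x^{t-1})$. Choose one of its $M\tau$ local steps $(i,k)$ uniformly and independently of the run, and let $\E_{i,k}$ denote the average over this choice alone. Write $y,g,\lambda,\mu$ for $x_k^{t,i},g_k^{t,i},\lambda_k^{t,i},\mu_k^{t,i}$, and let $\xi=\lambda g+\mu y$. The server update is $x^t=x^{t-1}-\gamma\,\E_{i,k}\xi$. Every local step has norm at most $A$, so every server step has norm at most $\gamma A$. Hence
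\begin{equation}\label{eq:sizes}
\|y-x^{t-1}\|\le\tau A,\qquad\|y\|\le R_t,\qquad\|v\|\le G_t .
\end{equation}
Write $g-v=[g-\nabla F_i(y)]+[\nabla F_i(y)-\nabla F_i(x^{t-1})]+[\nabla F_i(x^{t-1})-v]$. Assumptions~\ref{as:noise}, \ref{as:smooth} and \ref{as:het} bound the three brackets in conditional $L^2$ norm by $\sigma$, $L\tau A$ and $\sigma_g$. Therefore
\begin{equation}\label{eq:error}
\E\big[\|g-v\|^2\mid x^{t-1}\big]\le S^2 .
\end{equation}
Now expand a square, use $0\le\lambda\le l_*$ and $\lambda g=\xi-\mu y$, and bound the cross terms by $2\mu\|y\|(\|v\|+\|\xi\|/l_*)\le w_t$:
\begin{align}
\lambda\|v\|^2&=\lambda\|g-v\|^2+2\langle v,\lambda g\rangle-\lambda\|g\|^2\notag\\
&\le l_*\|g-v\|^2+2\langle v,\xi-\mu y\rangle-\|\xi-\mu y\|^2/l_*\notag\\
&\le l_*\|g-v\|^2+2\langle v,\xi\rangle-\|\xi\|^2/l_*+w_t .\label{eq:step}
\end{align}
Since $F$ is $L$-smooth and $\|\E_{i,k}\xi\|^2\le\E_{i,k}\|\xi\|^2$,
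\[
2\,\E_{i,k}\langle v,\xi\rangle\le\frac2\gamma\big(F(x^{t-1})-F(x^t)\big)+L\gamma\,\E_{i,k}\|\xi\|^2 .
\]
Take expectations in \eqref{eq:step}; all terms are integrable by \eqref{eq:sizes} and \eqref{eq:error}. Inserting the last display and using $(L\gamma-1/l_*)\|\xi\|^2\le\kappa A^2$, we get
\[
\E\big[\bar\lambda_t\|v\|^2\big]=\E\big[\lambda\|v\|^2\big]\le\frac2\gamma\,\E\big[F(x^{t-1})-F(x^t)\big]+\Phi+w_t .
\]
Summing over $t\le T$ proves the first claim. Since $v$ is a function of $x^{t-1}$, Condition~\ref{cond:lower} gives $\E[\bar\lambda_t\|v\|^2]\ge b\,\E\|v\|^2$, which proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply \eqref{eq:main} with $T+1$ rounds and drop the term for $x^0$. This gives $b\sum_{t=1}^T\E\|\nabla F(x^t)\|^2\le K+\Phi+T\Phi$. To bound the last $\Phi$, use $S^2\le3(\sigma^2+L^2\tau^2A^2+\sigma_g^2)$ and $\kappa\le l_*L^2\gamma^2/4$. The latter is the inequality $z-1\le z^2/4$ at $z=L\gamma l_*$.
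\end{proof}

\subsection{Results on co-clipping}\label{app:clip}

\begin{proof}[Proof of Proposition~\ref{prop:cliff}]
We build a periodic landscape in which clipping bias pushes the model up long gentle slopes, each followed by a steep descent. A random initial delay spreads the descents over all rounds.

\emph{The instance.} Let $n\ge5$ and $P=2n^2+3n+1$. Define a continuous function $\varphi$ on $[0,P]$ in four pieces. It equals $-n$ on $[0,n]$, rises with slope $1$ to the value $1$, stays there for length $2n^2-1$, and falls with slope $-1$ back to $-n$. Its integral is $-n^2+(1-n^2)+(2n^2-1)=0$. Extend $\varphi$ periodically to $x\ge0$, and by $-n$ to $x<0$. Then $\varphi$ is $1$-Lipschitz and has a primitive $F\ge0$. Let $F_i(x)=F(x)+a_ix$ with $(a_1,a_2,a_3)=(-2,-2,4)$, so that $\sigma_g^2=8$.

At $x\ge0$ the gradients are exact. At $x<0$ all three are multiplied by a common factor, drawn afresh in each round. This factor is $0$ with probability $p=1/(1+(n+2)^2)$, and $1/(1-p)$ otherwise. The resulting gradients are unbiased, with variance at most $(n+2)^2p/(1-p)=1$.

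\emph{The trajectory.} Start at $x^0=-Jl$ for a positive integer $J$. At $x<0$ all $F_i'$ are at most $-1$, so the model moves right by $l$ with probability $1-p$ and otherwise stays. It first reaches $0$ at a time $\theta$ that is a sum of $J$ independent geometric variables. From then on it follows a deterministic orbit $z_0=0,z_1,\dots$. The increments of this orbit lie in $[l/3,l]$, because the first two gradients are always clipped to $-1$. Put $z_s=sl$ for $s<0$, and $h(s)=\varphi(z_s)^2\in[0,n^2]$. Then
\[
e_t:=\E\,F'(x^t)^2=\E\,h(t-\theta).
\]

\emph{Averages over windows.} Let $N=\lceil6P/l\rceil+1$. Any $N$ consecutive points $z_s$ span a length of at least $2P$. They therefore cross an interval $[jP,jP+n]$ with $j\in\mathbb{Z}$, on which $\varphi=-n$, and at least $\lfloor n/l\rfloor$ of them lie in it. So the average of $h$ over any $N$ consecutive integers is at least $n^2\lfloor n/l\rfloor/N$, and the same holds for $e_t$. This quantity tends to infinity with $n$. Fix $n$ so that it is at least $B+1$.

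\emph{Single rounds.} The law of $\theta$ is negative binomial and hence unimodal, so
\[
|e_{t+1}-e_t|\le n^2\sum_{j\in\mathbb{Z}}\big|\Pr(\theta=j+1)-\Pr(\theta=j)\big|=2n^2\max_j\Pr(\theta=j).
\]
By the central limit theorem, the right side tends to zero as $J\to\infty$. Choose $J$ so that it is at most $1/N$. Then $e_t$ is within $1$ of the average of $e_t,\dots,e_{t+N-1}$, and so $e_t\ge B$ for every $t\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
We remove the random learning rate by Cauchy--Schwarz, much as is done with H\"older's inequality for AdaGrad in \cite{ward}. Keep the notation of Appendix~\ref{app:main}, but now also draw $t$ uniformly from $\{1,\dots,T\}$. Put $m=\E\|v\|$. By \eqref{eq:coclip} and \eqref{eq:sizes},
\[
\frac1\lambda\le\frac{c+\|v\|+\|g-v\|+u_tR_t/\varepsilon}{\varepsilon c}.
\]
Set $a=(K/T+\Phi)/(\varepsilon c)$ and $q=c+S+\frac1{\varepsilon T}\sum_{s\ge1}u_sR_s$. Theorem~\ref{thm:main} and \eqref{eq:error} give
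\[
m^2\le\E\big[\lambda\|v\|^2\big]\,\E[1/\lambda]\le a(m+q)\le\tfrac12m^2+\tfrac12a^2+aq .
\]
Thus $m^2\le a^2+2aq$, which is the claimed bound.
\end{proof}

\end{document}
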